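# The Price of Anytime Fairness in Non-Monotone Submodular Bandits: A Lower Bound, Matched for Quotas up to 0.445

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study combinatorial bandits in which any subset of $N$ arms may be played, the mean reward is a submodular function with values in $[0,1]$, and each arm must receive a prescribed fraction of the pulls at all times. Let $\eta\le 1/2$ be the largest of these fractions. Up to sublinear regret, the `Fair-CMAB` framework of Pokhriyal et al. earns $(1-\eta)/2$ times the reward of the best set. We prove that no fair learner with regret $\mathrm{poly}(N)\,T^{b}$, $b<1$, has a ratio above
$$\alpha^*(\eta)=\begin{cases}1/2, & \eta\le 1/3,\\ \sqrt{2\eta(1-\eta)}-\eta/2, & 1/3\le\eta\le 1/2.\end{cases}$$
We also give a full-bandit learner that meets every quota from the first round and has regret $O((NT)^{2/3})$. Its ratio equals $\alpha^*(\eta)$ for $\eta\le 3/(5+\sqrt3)\approx0.4456$, and is within $0.0021$ of it for the remaining $\eta\le1/2$. In particular, the optimal ratio without quotas, $1/2$, survives exactly up to $\eta=1/3$.

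## KEYWORDS

Combinatorial Bandits; Fairness; Submodular Maximization; Lower Bounds

## 1 INTRODUCTION

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly selects a set of arms and observes a noisy reward. When the arms are workers or advertisers, the learner may owe each of them a minimum share of the rounds. *Anytime fairness* [12] requires these shares to be met at every point in time.

Pokhriyal, Jain, Ghalme and Aggarwal [14] add this guarantee, after an initial period, to any CMAB algorithm. Their framework, `Fair-CMAB`, reserves a fraction $\eta$ of the rounds for the quotas, and so multiplies the approximation ratio by $1-\eta$. For unconstrained non-monotone submodular rewards, $\eta$ is the largest quota and must be below $1/2$. The resulting ratio is $\frac12(1-\eta)$.

Each factor is necessary on its own. Exceeding $1/2$ takes exponentially many evaluations [7], and a single arm that destroys the reward forces the factor $1-\eta$. We ask how the two losses combine. Our contributions are:

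1. **A lower bound.** For every quota vector with largest entry $\eta\le1/2$, any ratio above $\alpha^*(\eta)$ causes linear regret for exponentially many rounds (Theorem 1). This holds even with exact rewards and with fairness required only in expectation at the horizon.
2. **A matching learner for $\eta\le\eta_1:=3/(5+\sqrt3)$.** It attains $\alpha^*(\eta)$, is fair in every round with probability one, and does not know the horizon (Theorem 2). For these quotas the optimal ratio is therefore determined, and it depends only on the largest quota.
3. **A nearly matching learner for $\eta_1<\eta\le1/2$.** Here a gap of less than $0.0021$ remains open. At $\eta=1/2$ the optimal ratio lies between $0.4554$ and $0.4572$, while the guarantee of [14] tends to $1/4$.

## 2 RELATED WORK

### 2.1 Non-Monotone Submodular Maximization and Bandits

Double greedy attains the optimal offline ratio $1/2$ [5]. Bandit versions have regret $\tilde O(NT^{2/3})$ [8, 10]. Quinn and Aggarwal [15] reduced this to $O((NT)^{2/3})$ by estimating all marginal values from one sample. We use that idea, together with the reduction to online linear optimization of Pedramfar and Aggarwal [13].

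The closest algorithmic result is that of Aggarwal and Lu [2, Lemma 4.1], who study down-closed constraints. For $c\in[1/2,1]$, they show that the coordinatewise map $x\mapsto x/(c+x)$ achieves ratio $4c/(2c+1)^2$, up to a linear term. They do not consider quotas. However, applying their lemma to $S\mapsto f([N]\setminus S)$ gives a product distribution that includes each arm with probability at least $c/(1+c)$. This yields ratio $1/2$ for $\eta\le1/3$, and
$$\alpha_{\rm ind}(\eta)=\frac{4\eta(1-\eta)}{(1+\eta)^2}\qquad(1/3\le\eta\le1/2).$$
Thus the attainability of $1/2$ up to $\eta=1/3$ is implicit in their work. We exceed $\alpha_{\rm ind}$ throughout $(1/3,1/2]$, which product distributions with this floor cannot do (Remark 1).

For cubic objectives under down-closed constraints, [2] also obtains $8/17$ by randomizing between two maps. This number is the fixed point of $\alpha^*$. Aggarwal and Du [1] treat small and large coordinates by different maps; see also [19] on the down-closed problem. Our construction uses both devices, with different maps and no restriction on degree.

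Our lower bound uses the hidden partition of [7] and the symmetry-gap method [18]. Combining a cut with a second reward follows Oveis Gharan and Vondrák [11]. Up to complementation, our two component functions appear in the bound for deterministic maps in [1, Theorem 3.4]. Here we must bound arbitrary adaptive learners that meet a quota only on average over time.

### 2.2 Fairness in Bandits and Submodular Selection

Patil et al. [12] obtain anytime fairness for single-arm actions by serving an arm when it falls behind. Our repair rounds follow that rule. Li et al. [9] give asymptotic fairness under semi-bandit feedback. Offline work on fair submodular selection [6, 16] compares with the best fair solution. We keep the benchmark of [14], the best set without quotas.

## 3 PROBLEM FORMULATION

In round $t$ the learner plays any set $S_t\subseteq[N]$ and observes only a reward $f_t(S_t)\in[0,1]$. Given the past and the learner's choices, this reward has mean $f(S_t)$. The unknown function $f:2^{[N]}\to[0,1]$ is submodular and need not be monotone. Let $S^\star$ maximize $f$.

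For $y\in[0,1]^N$, write $S\sim y$ when $S$ contains each arm $i$ independently with probability $y_i$. The multilinear extension of $f$ is $F(y)=\mathbb E_{S\sim y}f(S)$. Products, quotients, inequalities and the maximum $\vee$ of vectors are taken coordinatewise. Submodularity makes $\nabla F$ nonincreasing, so for $y\le y'$,
$$\langle y'-y,\nabla F(y')\rangle\le F(y')-F(y)\le\langle y'-y,\nabla F(y)\rangle. \tag{1}$$

We also use the following result.

**Fact 1** ([4, Lemma 2.2]). *Let $h$ be a nonnegative submodular function. If a random set $R$ contains each element with probability at most $p$, not necessarily independently, then $\mathbb E\,h(R)\ge(1-p)h(\emptyset)$.*

### 3.1 Fairness Requirement

Let $r\in[0,1/2]^N$ be the quota vector, let $\eta=\max_i r_i$, and let $n_{i,t}$ count the pulls of arm $i$ in the first $t$ rounds.

**Definition 1.** A learner is *anytime fair* if, with probability one, $n_{i,t}\ge\lfloor r_it\rfloor$ for all $i$ and all $t\ge1$.

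### 3.2 Regret

**Definition 2.** The *$\alpha$-regret* is $\alpha Tf(S^\star)-\mathbb E\sum_{t\le T}f_t(S_t)$. A ratio $\alpha$ is *attainable* if an anytime fair learner has $\alpha$-regret at most $\mathrm{poly}(N)\,T^b$ for all $N$, $T$ and $f$, with a constant $b<1$.

The polynomial dependence on $N$ matters. Without it, one can treat all $2^N$ sets as separate arms and reach the ratio $1-\eta$.

## 4 A TWO-BRANCH LOTTERY

Our hard instance shows what an optimal learner must do. It has one harmful arm, and the best density for the other arms depends on whether that arm is played. The learner must therefore correlate its decisions. We do this by mixing two product distributions, called *branches*.

Call a pair $(k,l)$ *admissible* if
$$\sqrt2-1\le k\le1,\qquad \tfrac12\le l\le1,\qquad l^2(3k+2)\le k(1+2k)(1+2l). \tag{2}$$
For such a pair, put
$$m=1+2k,\qquad W=(1+k)^2+\frac{(1+l)^2}{2l},\qquad \rho=1-\frac{(1+k)^2}{W},\qquad \alpha=\frac mW. \tag{3}$$
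The lottery will include each arm with probability at least $\rho$ and will have ratio $\alpha$.

The learner keeps a state $\theta\in(0,1)^N$, which is its fractional guess of $S^\star$. The *low* arms are $L=\{i:\theta_i<l/(2m)\}$, and $M$ is the set of remaining arms. We write a vector as a pair of its $L$-part and its $M$-part, and omit restrictions to $L$ or $M$ when they are clear.

A branch has a parameter $c$, a scale $\beta$ and a starting point $x\in[0,1]^L$. It defines
$$x'=1-(1-x)\frac{c}{c+\theta},\qquad x''=1-(1-x)\Big(\frac{c}{c+\theta}\Big)^2\quad\text{on }L,\qquad\quad \pi=\frac{1+2c\theta}{(1+c)^2}\quad\text{on }M .$$
On $L$, also define
$$D_c=c\cdot\frac{c}{c+\theta}+(1+c)\Big(\frac c{c+\theta}\Big)^2=\frac{c^2(1+2c+\theta)}{(c+\theta)^2},\qquad \xi=\frac{2l\,(m-D_k)}{D_l}. \tag{4}$$
The two branches are
$$(c,\beta,x)=(k,\,1,\,0)\qquad\text{and}\qquad(c,\beta,x)=\Big(l,\,\frac1{2l},\,1-\xi\Big).$$
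Lemma 1 shows that $0<\xi<1$.

**Definition 3.** The lottery $\mathcal D(\theta)$ selects a branch with probability $\beta(1+c)^2/W$ and then draws $S\sim(x'',\pi)$.

Arms with $\theta_i$ near zero are almost always absent in the first branch and almost always present in the second. Thus the arms that appear harmful tend to receive their pulls in the same rounds.

*The update direction.* Each branch supplies five *probes*. A probe consists of a weight vector $w$, a point $y(s)$ for $s\in(0,1]$, and a baseline $d$.

| Probe | $w$ | $y(s)$ | $d$ |
|---|---|---|---|
| 1 | $\frac{\beta c}{m}(1-x',\,0)$ | $(x',0)$ | 1 |
| 2 | $\frac{\beta c}{m}(1-x'',\,0)$ | $(x'',0)$ | 1 |
| 3 | $\frac{\beta}{m}(1-x'',\,0)$ | $(x'',1)$ | 1 |
| 4 | $\frac{2\beta c}{m}(0,\,1-\pi)$ | $(x'',s\pi)$ | 1 |
| 5 | $\frac{2\beta c}{m}(0,\,\pi)$ | $(x'',1-s(1-\pi))$ | 0 |

Summing over all ten probes, define the vector
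$$g(\theta)=\sum_{\text{probes}}\int_0^1 w\,\nabla F(y(s))\,ds. \tag{5}$$

## 5 THE ALGORITHM

Algorithm 1 estimates $g$ in occasional probe rounds and runs exponential weights on each coordinate of $\theta$. It plays all arms whenever one of them would fall behind.

**Algorithm 1** `Two-Branch`$(k,l)$

Set $G=0\in\mathbb R^N$. For $t=1,2,\dots$:

1. Put $\gamma_t=\min\{1,N^{2/3}t^{-1/3}\}$, $\lambda_t=\gamma_t^2/(100N)$, $\theta_t=1/(1+e^{-\lambda_tG})$ and $\hat g_t=0$.
2. **Repair.** If $n_{i,t-1}<\lfloor\rho t\rfloor$ for some $i$, play $[N]$ and go to the next round.
3. **Exploit.** With probability $1-\gamma_t$, play $S_t$ drawn from $\mathcal D(\theta_t)$.
4. **Probe.** Otherwise, choose one of the ten probes at $\theta_t$ uniformly, draw $U$ uniformly from $(0,1]$, and play $S_t\sim y:=y(U^2)$. For each $i$ with $w_i>0$, set
$$\hat g_{t,i}=\frac{20\,U}{\gamma_t}\,w_i\,\big(f_t(S_t)-d\big)\,\frac{\mathbf 1[i\in S_t]-y_i}{y_i(1-y_i)}.$$
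5. Add $\hat g_t$ to $G$.

Each round takes $O(N)$ arithmetic operations.

## 6 THEORETICAL ANALYSIS

We begin with the limit that applies to every learner.

**Theorem 1.** *Let $N\ge3$, let $r$ be any quota vector with largest entry $\eta\le1/2$, and let $\varepsilon\in(0,1/2]$. Consider a learner that satisfies $\mathbb E\,n_{i,T}\ge\lfloor r_iT\rfloor$ for all $i$ on every instance. It may know $T$, observe exact rewards and make additional value queries. Suppose that its rounds and queries together number at most*
$$Q=\tfrac{\varepsilon}{8}\exp\big(\varepsilon^2(N-2)/64\big).$$
*Then on some instance its $(\alpha^*(\eta)+\varepsilon)$-regret is at least $\varepsilon T/2-1$.*

**Proof.** *The instance.* Let $z$ be an arm with quota $\eta$. Form $n=\lfloor(N-1)/2\rfloor$ pairs from the other arms, and let a leftover arm have no effect. Let $A$ contain one arm from each pair, chosen uniformly and independently, and let $B$ contain their partners. For a set $S$, put $u=|S\cap A|/n$ and $v=|S\cap B|/n$.

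Let $\delta=\varepsilon/4$. Let $\mu=1$ if $\eta\le1/3$, and $\mu=\sqrt{2(1-\eta)/\eta}-1\in(0,1)$ otherwise. Define
$$q=\tfrac14\big[(u+v)^2-(|u-v|-\delta)_+^2\big],\qquad \varphi=u+v-2q,\qquad \psi=u+v-q,$$
$$f_A(S)=\mu\,\varphi+(1-\mu)\,\mathbf 1[z\notin S]\,\psi .$$

*Validity.* Since $uv\le q\le(u+v)^2/4$, we have $0\le\varphi\le\psi\le1$. Next,
$$\partial_uq=\tfrac12[u+v-\tau(u-v)],\qquad\text{where }\tau(a)=\operatorname{sgn}(a)(|a|-\delta)_+ .$$
The function $\tau$ is nondecreasing and 1-Lipschitz. Hence $\partial_uq$ is nondecreasing in both variables and is at most $\partial_uq(1,1)=1$. The same holds for $\partial_vq$. It follows that $\varphi$ and $\psi$ are submodular functions of $S$, and that $\psi$ is monotone.

In the function $\mathbf 1[z\notin S]\psi$, the marginal value of $z$ is $-\psi$, which is nonincreasing in $S$. Every other marginal value is a product of two nonnegative nonincreasing functions. So $f_A$ is submodular. Finally, $q(1,0)\le\delta/2$ gives $f_A(A)\ge1-\delta$.

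*A symmetric instance.* Let $f_0$ be the same function with $\delta$ replaced by $1$. It is also a valid instance. It depends on $u$ and $v$ only through $p=(u+v)/2$, and therefore does not depend on $A$. If $z\in S$, then
$$f_0(S)=2\mu p(1-p)\le\mu/2.$$
If $z\notin S$, then
$$f_0(S)=2p-(1+\mu)p^2\le1/(1+\mu).$$
We have $0\le1/(1+\mu)-\mu/2\le1$ and $\mathbb E\,n_{z,T}\ge\eta T-1$. So the learner's expected reward on $f_0$ is at most
$$\Big(\frac{\eta\mu}{2}+\frac{1-\eta}{1+\mu}\Big)T+1=\alpha^*(\eta)\,T+1 .$$

*Indistinguishability.* We have $f_A(S)=f_0(S)$ whenever $|u-v|\le\delta$. For fixed $S$, the quantity $n(u-v)$ is a sum of at most $n$ independent uniform signs. Hoeffding's inequality gives $\Pr[f_A(S)\ne f_0(S)]\le2e^{-\delta^2n/2}$.

Fix the learner's random seed. The sets it plays or queries on $f_0$ do not depend on $A$. Its runs on $f_0$ and $f_A$ therefore coincide, except with probability at most $2Qe^{-\delta^2n/2}\le\varepsilon/4$. After averaging over the seed, some $A$ gives expected reward at most $(\alpha^*+\varepsilon/4)T+1$. Since $\alpha^*+\varepsilon\le1$, we also have $(\alpha^*+\varepsilon)f_A(A)\ge\alpha^*+3\varepsilon/4$. The claim follows. ∎

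Taking $T$ to be a sufficiently large polynomial in $N$ shows that no ratio above $\alpha^*(\eta)$ is attainable. We now turn to the algorithm.

**Theorem 2.** *For $\eta\le1/2$, let*
$$\alpha(\eta)=\begin{cases}\alpha^*(\eta), & \eta\le\eta_1=3/(5+\sqrt3),\\[2pt] \sqrt{\tfrac{63}{32}\eta(1-\eta)}-\tfrac{63}{128}\eta, & \eta_1<\eta\le1/2.\end{cases}$$
*There is an admissible pair, depending only on $\eta$, for which Algorithm 1 is anytime fair and has $\alpha(\eta)$-regret at most $76(NT)^{2/3}$ for every $T$. Moreover, $\alpha^*(\eta)-\alpha(\eta)<0.0021$.*

The proof uses five lemmas. Fix an admissible pair, a state $\theta$, and a set $O$ with indicator vector $o$. The first lemma shows that the lottery is fair in expectation.

**Lemma 1.** *On $L$ we have $0<\xi\le2m\theta/l<1$. The lottery $\mathcal D(\theta)$ includes every arm with probability at least $\rho$.*

**Proof.** Fix an arm and drop its index. On $L$,
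$$m-D_k=\frac{\theta\,(3k^2+2k+m\theta)}{(k+\theta)^2}>0,$$
so $\xi>0$. The bound $\xi\le2m\theta/l$ is equivalent to nonnegativity of
$$m(k+\theta)^2(1+2l+\theta)-(3k^2+2k+m\theta)(l+\theta)^2 .$$
This expression expands to
$$k\big[km(1+2l)-(3k+2)l^2\big]+\big[m(k^2+2k-l^2)+2k^2l\big]\theta+(1+k)^2\theta^2 .$$
The constant term is nonnegative by (2). The linear coefficient is nonnegative because $k^2+2k\ge1\ge l^2$. The bound $2m\theta/l<1$ is the definition of $L$.

For the inclusion probabilities, use the identities
$$(1+c)^2\Big(\frac{c}{c+\theta}\Big)^2=c^2+(1-\theta)D_c,\qquad (1+c)^2(1-\pi)=c^2+2c(1-\theta).$$
By (4), $D_k+\xi D_l/(2l)=m$. Therefore
$$W\Pr[\text{the arm is absent}]=\begin{cases}(1+k)^2+l\xi/2-m\theta & \text{on }L,\\ (1+k)^2+l/2-m\theta&\text{on }M.\end{cases}$$
Both values are at most $(1+k)^2=W(1-\rho)$. ∎

The next two lemmas concern one branch. Lemma 2 handles the arms in $M$. It is a linearized form of the weighted double-greedy bound (see [3, 5]). For $c=1$, the map $\pi=1/4+\theta/2$ is Trevisan's rounding for directed cuts [17].

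**Lemma 2.** *Let $a=\int_0^1\nabla_MF(x'',s\pi)\,ds$ and $b=\int_0^1\nabla_MF(x'',1-s(1-\pi))\,ds$. Then*
$$(1+c)^2F(x'',\pi)\ge c^2F(x'',0)+2cF(x'',o)+F(x'',1)-2c\,\langle o-\theta,\,(1-\pi)a+\pi b\rangle .$$

**Proof.** Write $H=F(x'',\cdot)$. The point $s\pi+(1-s)o$ lies between $s\pi$ and $1-s(1-\pi)$, and $o-\pi=o(1-\pi)-(1-o)\pi$. Integrating along the segment from $o$ to $\pi$ gives
$$H(o)-H(\pi)\le\langle o(1-\pi),a\rangle-\langle(1-o)\pi,b\rangle .$$
Also,
$$H(0)-H(\pi)=-\langle\pi,a\rangle,\qquad H(1)-H(\pi)=\langle1-\pi,b\rangle.$$
Add these three relations with weights $2c$, $c^2$ and $1$. The right side becomes
$$2c\langle o-\theta,(1-\pi)a+\pi b\rangle+\langle2c\theta(1-\pi)-c^2\pi,\,a\rangle+\langle1-\pi-2c(1-\theta)\pi,\,b\rangle .$$
By the definition of $\pi$, the last two terms sum to
$$-\frac{c^2}{(1+c)^2}\big\langle(1-2\theta)^2,\,a-b\big\rangle.$$
This is nonpositive because $a\ge b$. ∎

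Lemma 3 restores the low arms of $O$. A derivative at $(x'',o)$ cannot be estimated, since $O$ is unknown. Moving from $x$ to $x''$ in two steps lets us use only derivatives at known points.

**Lemma 3.** *Let*
$$e=c(1-x')\nabla_LF(x',0)+c(1-x'')\nabla_LF(x'',0)+(1-x'')\nabla_LF(x'',1).$$
*Then*
$$c^2F(x'',0)+2cF(x'',o)+F(x'',1)\ge cF(o\vee x',o)+cF(o\vee x'',o)+F(o\vee x'',1)-\langle o-\theta,e\rangle .$$

**Proof.** For any vector $y$ we have $(o\vee y)-y=o(1-y)$. By construction,
$$c(x'-x)=\theta(1-x'),\qquad c(x''-x')=\theta(1-x'').$$
In each line below, we bound the first difference from above and the bracketed difference from below. Both bounds use (1) and the monotonicity of $\nabla F$:
$$\begin{aligned}
F(o\vee x',o)-F(x',o)-c\,[F(x',0)-F(x,0)]&\le\langle(o-\theta)(1-x'),\nabla_LF(x',0)\rangle,\\
F(o\vee x'',o)-F(x'',o)-c\,[F(x'',0)-F(x',0)]&\le\langle(o-\theta)(1-x''),\nabla_LF(x'',0)\rangle,\\
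F(o\vee x'',1)-F(x'',1)-c\,[F(x'',o)-F(x',o)]&\le\langle(o-\theta)(1-x''),\nabla_LF(x'',1)\rangle .
\end{aligned}$$
Add the lines with weights $c$, $c$ and $1$. The terms $F(x',o)$ cancel. Dropping $c^2F(x,0)\ge0$ gives the claim. ∎

We now combine the branches. The definition of $\xi$ makes every arm absent from the sets added to $O$ with the same total weight.

**Lemma 4.** $\ \mathbb E_{S\sim\mathcal D(\theta)}f(S)\ge\alpha\,\big[f(O)-\langle g(\theta),o-\theta\rangle\big]$.

**Proof.** Chain Lemmas 2 and 3, multiply by $\beta$, and sum over the two branches. By (5),
$$W\,\mathbb Ef(S)+m\langle g(\theta),o-\theta\rangle\ \ge\sum_{\text{branches}}\beta\big[cF(o\vee(x',0))+cF(o\vee(x'',0))+F(o\vee(x'',1))\big].$$
The right side has six terms of the form $F(o\vee y)$. Let $\Lambda$ be their total weight. Select one term with probability proportional to its weight, and draw $R\sim y$. The right side then equals $\Lambda\,\mathbb Ef(O\cup R)$.

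For $i\in L$, definition (4) gives
$$\Lambda\Pr[i\notin R]=\big(D_k+\xi D_l/(2l)\big)_i=m .$$
For $i\in M$,
$$\Lambda\Pr[i\notin R]=\sum_{\text{branches}}2\beta c=2k+1=m .$$
Fact 1, applied to $h(R)=f(O\cup R)$, gives $\Lambda\,\mathbb Ef(O\cup R)\ge mf(O)$. Divide by $W$. ∎

**Lemma 5.** *In every round that is not a repair round, conditionally on the past,*
$$\mathbb E\,\hat g_t=g(\theta_t),\qquad \hat g_{t,i}\le20/\gamma_t,\qquad \mathbb E\,\theta_{t,i}\,\hat g_{t,i}^2\le4800/\gamma_t .$$

**Proof.** Where $w_i>0$, we have $0<y_i<1$. The variable
$$\zeta_i=\frac{\mathbf 1[i\in S_t]-y_i}{y_i(1-y_i)}$$
has mean zero and second moment $1/(y_i(1-y_i))$. It also satisfies $\mathbb E[f(S_t)\zeta_i]=\partial_iF(y)$. The substitution $s=U^2$, $ds=2U\,dU$ now gives unbiasedness.

All scalar factors in the probe table are at most $1$. In probes 1–4, we thus have $w_i\le1-y_i$. Since $d=1$, the estimate is positive only if $i\notin S_t$, and then $|\zeta_i|=1/(1-y_i)$. In probe 5, we have $w_i\le y_i$. Since $d=0$, the estimate is positive only if $i\in S_t$, and then $\zeta_i=1/y_i$. This proves the second claim.

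For the third claim, it suffices to show that $s\,\theta_iw_i^2/(y_i(1-y_i))\le12$. Recall that $\sqrt2-1\le c\le1$.

- In probes 1–3, $y_i\ge\theta_i/(c+\theta_i)$, so the quantity is at most $\theta_i/y_i\le2$.
- In probe 4, it is at most $s/y_i=1/\pi_i\le4$.
- In probe 5, it is at most $s/(1-y_i)=1/(1-\pi_i)\le(1+1/c)^2<12$. ∎

**Proof of Theorem 2.** *Parameters for $\eta\le\eta_1$.* Let $\bar\eta=\max\{\eta,1/3\}$, and take
$$l=1,\qquad k=\sqrt{2(1-\bar\eta)/\bar\eta}-1.$$
Then $1/\sqrt3\le k\le1$. For $l=1$, the last condition in (2) reads $3k^2\ge1$, so the pair is admissible. Equation (3) gives $W=2/\bar\eta$, $\rho=\bar\eta$ and $\alpha=\alpha^*(\eta)$.

*Parameters for $\eta_1<\eta\le1/2$.* Take
$$l=\frac79,\qquad (1+k)^2=\frac{128}{63}\cdot\frac{1-\eta}{\eta}.$$
Then $0.425<k<1$. The function $k(1+2k)/(3k+2)$ is increasing and exceeds $0.24$ at $k=0.425$, while $l^2/(1+2l)=49/207<0.24$. So the pair is admissible. Equation (3) gives $W=128/(63\eta)$, $\rho=\eta$ and the stated value of $\alpha$. Moreover,
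$$\alpha^*(\eta)-\alpha=\Big(1-\sqrt{63/64}\Big)\sqrt{2\eta(1-\eta)}-\frac{\eta}{128}<0.00555-0.00348<0.0021 .$$
In both cases, $\eta\le\rho\le1/2$ and $\alpha\le1/2$.

*Fairness.* The target $\lfloor\rho t\rfloor$ grows by at most one per round. By induction, the repair rule keeps $n_{i,t}\ge\lfloor\rho t\rfloor\ge\lfloor r_it\rfloor$.

*Number of repairs.* Let $V$ be the number of repair rounds up to $T$, and let $\Gamma=\sum_{t\le T}\gamma_t\le\frac32(NT)^{2/3}$. Given the past, arm $i$ is played with probability $1$ in a repair round. In any other round it is played with probability at least $(1-\gamma_t)\rho$, by Lemma 1.

Let $X_{i,t}$ be $n_{i,t}$ minus the sum of these conditional probabilities up to round $t$. This is a martingale whose increments have variance at most $1/4$. If the last repair occurs in round $t$ and is triggered by arm $i$, then
$$\rho t-1\ge n_{i,t-1}\ge\rho(t-1)+(1-\rho)(V-1)-\rho\Gamma+X_{i,t-1}.$$
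Hence $V\le\Gamma+2\max_{i,\,t\le T}|X_{i,t}|$. Doob's inequality gives
$$\mathbb E\max_{i,\,t\le T}X_{i,t}^2\le\sum_i4\,\mathbb EX_{i,T}^2\le NT.$$
Therefore
$$\mathbb EV\le\Gamma+2\sqrt{NT}. \tag{6}$$

*Linear regret.* We use the standard potential for exponential weights,
$$\Phi_\lambda(G)=\frac1\lambda\ln\frac{1+e^{\lambda G}}2 .$$
It vanishes at $G=0$, is nondecreasing in $\lambda$, and is at least $\max\{0,G\}-(\ln2)/\lambda$.

Let $G_t$ be the value of $G$ after round $t$. Lemma 5 gives $\lambda_t\hat g_{t,i}\le1$, and $e^a\le1+a+a^2$ for all $a\le1$. Thus
$$\Phi_{\lambda_t}(G_{t,i})-\Phi_{\lambda_t}(G_{t-1,i})=\frac{\ln\big(1+\theta_{t,i}(e^{\lambda_t\hat g_{t,i}}-1)\big)}{\lambda_t}\le\theta_{t,i}\hat g_{t,i}+\lambda_t\theta_{t,i}\hat g_{t,i}^2 .$$
Sum over $t$ and $i$, using that $\lambda_t$ is nonincreasing. For $o=\mathbf 1_{S^\star}$ and $T\ge N^2$, Lemma 5 gives
$$\mathbb E\sum_{t\le T}\langle\hat g_t,o-\theta_t\rangle\le\frac{N\ln2}{\lambda_T}+48\,\Gamma\le142\,(NT)^{2/3}. \tag{7}$$

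*Total regret.* A repair round contributes at most $1$. By Lemmas 4 and 5, any other round contributes at most $\gamma_t+\alpha\,\mathbb E\langle\hat g_t,o-\theta_t\rangle$, conditionally on the past. For $T\ge N^2$, (6) and (7) therefore bound the regret by
$$2\Gamma+2\sqrt{NT}+71(NT)^{2/3}\le76(NT)^{2/3}.$$
For $T<N^2$, the regret is at most $T\le(NT)^{2/3}$. ∎

**Remark 1 (Correlation is needed).** Let $\eta\in[1/3,1/2]$. Suppose that in every round, given the past, a learner includes arm $z$ with probability at least $\eta$ and independently of the other arms. On $f_0$, with any $\mu\in[0,1]$, its expected reward per round is at most
$$\max_p\ \big[\mu\cdot2p(1-p)+(1-\mu)\cdot(1-\eta)(2p-p^2)\big].$$
At $p=2\eta/(1+\eta)$, the two concave functions being averaged both equal $\alpha_{\rm ind}(\eta)$. The first has nonpositive slope there and the second has positive slope, so some $\mu$ makes this point the maximizer. The proof of Theorem 1 then limits such learners to $\alpha_{\rm ind}(\eta)$.

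## 7 DISCUSSION AND COMPARISON

**Table 1: Ratios for unconstrained non-monotone submodular rewards, rounded to four decimals.** The last entry for `Fair-CMAB` is a limit, since that framework requires $\eta<1/2$.

| Largest quota $\eta$ | $1/3$ | $0.4$ | $\eta_1$ | $1/2$ |
|---|---|---|---|---|
| `Fair-CMAB` [14] | 0.3333 | 0.3000 | 0.2772 | 0.2500 |
| Derived from [2] in Section 2.1 | 0.5000 | 0.4898 | 0.4728 | 0.4444 |
| Algorithm 1 | 0.5000 | 0.4928 | 0.4801 | 0.4555 |
| Limit from Theorem 1 | 0.5000 | 0.4928 | 0.4801 | 0.4571 |

*Comparison with independent rounding.* For $\eta\ge1/3$, both $\alpha_{\rm ind}$ and the ratio of Algorithm 1 have the form $(1-\eta)(2p-p^2)$, where
$$p^2=(1-\Delta^2)\,\frac{\eta}{2(1-\eta)} .$$
This ratio decreases as $\Delta\ge0$ grows. For $\alpha_{\rm ind}$, we have $\Delta=(3\eta-1)/(1+\eta)$, which is positive for $\eta>1/3$ and exceeds $1/8$ for $\eta>9/23$. Algorithm 1 has $\Delta=0$ up to $\eta_1$, and $\Delta=1/8$ beyond it. It is therefore strictly better throughout $(1/3,1/2]$.

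*Comparison of regret.* The bound $O((NT)^{2/3})$ improves the rate $NT^{2/3}$ listed in [14] for this setting. It has the same order as the bound of [15], which has no fairness requirement.

## 8 CONCLUSION AND FUTURE WORK

For unconstrained non-monotone submodular rewards, the losses from approximation and from fairness do not multiply. Quotas up to $1/3$ leave the ratio $1/2$ intact. From there to $3/(5+\sqrt3)$, the best attainable ratio is exactly $\sqrt{2\eta(1-\eta)}-\eta/2$.

We have not determined the exact ratio for $3/(5+\sqrt3)<\eta\le1/2$. In that range, the lottery with $l=1$ includes arms with small positive $\theta_i$ slightly too rarely. Closing the gap needs either a better treatment of these arms or a harder instance built from them. The corresponding question under a cardinality constraint is also left open.
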